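# Near-Optimal Transfer from a Large Pool of Sources Takes Exponential Time under Gap-ETH

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the cost of combining $n$ source hypotheses almost as well as $m$ target examples allow. The target is an $\ell_1$-bounded combination of the sources, and the labels carry Gaussian noise. The benchmark is the minimax in-sample squared error of the given pool, whose sources may be arbitrarily correlated. For every $A$ above an absolute constant, we give a learner that is within a factor $A$ of this benchmark on every pool and runs in time $2^{O(m/A)}$ times a polynomial. Our main result is that exponential time is necessary. Under the randomized Gap Exponential Time Hypothesis (Gap-ETH), there is $c>0$ such that, for every fixed $A$, no learner attains the factor $A$ in time $2^{cm/A^6}\mathrm{poly}(m,n)$. The hypothesis concerns only worst-case instances, and the learner's output is unrestricted. The lower bound holds even when $m=O(\log n)$ and the target is a plain average of sources. It extends to the out-of-sample risk of linear predictors on Gaussian examples.

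## 1 Introduction

A learner facing a new task often has few labeled examples but many predictors trained on earlier tasks. Hypothesis transfer learning selects and combines these predictors. How much can be learned depends on the pool: a thousand near-duplicates are much easier to combine than a thousand unrelated sources.

Kuzborskij, Orabona and Caputo [1] formulated the task as $L2$-regularized subset selection and proposed the greedy algorithm `GreedyTL`. Their analysis aims to show that an efficient algorithm can predict as well as exhaustive search, since it need not identify the best subset. That analysis requires weakly correlated sources, at least one of which is already accurate. It leaves a basic question. *Can an efficient learner, free to output any predictor, be nearly as accurate as the best possible learner on every pool?*

There are reasons to hope so. If $k$ sources are combined with weights of squared norm at most $1/k$, the weights lie in the unit $\ell_1$ ball. Empirical risk minimization over that ball is a convex program, so the NP-hardness of subset selection is no obstacle.

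We show that under Gap-ETH the answer is negative, and we determine the form of the trade-off between time and accuracy. For Gaussian noise and in-sample squared error, coming within a sufficiently large fixed factor $A$ of the minimax risk takes time between
$$2^{\Omega(m/A^6)}\qquad\text{and}\qquad 2^{O(m/A)},$$
up to polynomial factors. The lower bound is our main contribution. It covers `GreedyTL`, its randomized variant, the Lasso and every other polynomial-time method. It rests on a worst-case hypothesis about 3-SAT, although the learner is only ever required to succeed on random, well-specified labels.

The difficulty is that a reduction cannot produce such labels without knowing the target. Ours gives the learner pure noise. If the target $\theta$ is short, this reduces the success probability by only about $e^{\|\theta\|^2}$. We therefore build a pool in which $\theta$ encodes a nearly satisfying assignment of a formula on $N$ variables, while
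$$\text{minimax risk}\ \ll\ \|\theta\|^2\ \ll\ N .$$

Section 2 reviews earlier work and Section 3 sets up the problem. Section 4 gives the algorithm and states both bounds. Section 5 constructs the hard pools, and Section 6 concludes. Proofs are in the appendix.

## 2 Related Work

Risk bounds for transfer from auxiliary hypotheses appear in [1, 2], and greedy subset selection under spectral conditions is analyzed in [3]. Optimality on every design was studied by Zhang [4], whose polynomial-time estimator for the $\ell_1$ ball is within a factor $O(\log n)$ of minimax. The factor was recently improved to $O((\log n/\log\log n)^{1/3})$, which is sharp for that family of estimators [5]. Constant factors are attainable on bounded convex sets by exhaustive search over local packings [6]. Least squares can be far from minimax [7], and efficient estimators with polylogarithmic loss are known for certain other bodies [8]. These works give upper bounds, or show that particular estimators are suboptimal.

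Worst-case lower bounds for sparse regression typically require the output to be sparse [9, 10, 11]. Bounds without such a restriction usually rely on average-case assumptions, such as planted clique [12], or on lattice problems [13]. There are known obstacles to deriving them from NP-hardness by polynomial-time reductions [14]. Our reduction takes exponential time, so those obstacles do not apply.

We borrow several ideas. Running a learner on fabricated labels goes back to Benedek and Itai [15]. Isolation by parity checks is due to Valiant and Vazirani [16], and its sparse form to Calabro et al. [17]. Our overlapping blocks resemble birthday repetition [18]. We analyze them with the container algorithm of Kleitman and Winston [19], which Blais and Seth [20] applied to random samples. Separating the heavy nodes of a tree to bound the entropy of a convex hull follows Lifshits [21].

## 3 Transfer Learning through Minimax Estimation

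***Definitions.*** The norm $\|\cdot\|$ is Euclidean, $\mathbb B$ is its unit ball, and $|u|$ is the Hamming weight of a binary vector. The *pool* is a matrix $Z\in\mathbb R^{m\times n}$ whose column $z_i$ lists the predictions of source $i$ on the $m$ examples. The learner receives $Z$ and
$$y=\theta+g,\qquad g\sim\mathcal N(0,I_m),\qquad \theta\in K(Z):=\{Z\beta:\|\beta\|_1\le1\}.$$
Any other known noise level or $\ell_1$ budget reduces to this case by rescaling. The *minimax risk* of the pool is
$$M(Z):=\inf_{\hat\theta}\ \sup_{\theta\in K(Z)}\mathbb E\|\hat\theta(y)-\theta\|^2,$$
where the infimum is over all estimators, regardless of running time.

**$A$-Optimal Transfer.** *A possibly randomized learner, with arbitrary output $\hat\theta\in\mathbb R^m$, is $A$-optimal if $\mathbb E\|\hat\theta-\theta\|^2\le A\,M(Z)$ for every $Z$ and every $\theta\in K(Z)$.*

Pools have rational entries, and labels can be read to any requested precision. We describe the hard pools with real entries. Rounding them to $O(\log m)$ bits moves each $Z\beta$ with $\|\beta\|_1\le 1$ by at most $1$, which all our estimates absorb.

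***The hypothesis.*** For a fixed formula, let $V(\rho)$ be the fraction of clauses violated by the assignment $\rho$. We use the hypothesis of [22, 23] in its bounded-occurrence form, which is equivalent by the linear-size reduction of [24].

**Randomized Gap-ETH.** *There are constants $\varepsilon_0,\gamma_0,D_0>0$ with the following property. Consider 3-CNF formulas on $N$ variables, each occurring in between $1$ and $D_0$ clauses. No bounded-error algorithm running in time $O(2^{\gamma_0N})$ distinguishes satisfiable formulas from those with $V(\rho)>\varepsilon_0$ for all $\rho$.*

## 4 Algorithm for $A$-Optimal Transfer

The algorithm splits the examples into groups and searches exhaustively within each group. Call a finite set *safe at scale $r$* if, for all $u\ge8r$, each of its points has at most $e^{u^2/1000}$ points of the set within distance $u$.

**NetTL.** *The input is $Z$, $y$ and an integer $1\le a\le m$. If $\max_i\|z_i\|\le1$, return $0$. Otherwise draw $g'\sim\mathcal N(0,I_m)$ and put $y'=y+g'$ and $y''=y-g'$. Split the examples into $a$ groups of nearly equal size. For each group, with size $m'$ and coordinate projection $P$, do the following.*

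*(I) Let $x_0$ be the point of $PK(Z)$ nearest to $Py'$. Set $r=2\sqrt{m'}$ and $\mathcal X=\{x_0\}$.*

*(II) While $r\ge1$, take the points of the cubic grid of mesh $r/(2\sqrt{m'})$ within distance $3r$ of $\mathcal X$. Project them onto $PK(Z)$ and extract a maximal $r/2$-separated subset. If it is safe at scale $r/2$, replace $\mathcal X$ by it and halve $r$. Otherwise leave the loop.*

*(III) On this group, predict the point of $\mathcal X$ nearest to $Py''$.*

***Derivation of the Algorithm.*** The vectors $y'$ and $y''$ are independent observations of $\theta$. The first locates a net, and the second selects a point from it. Refining the net while it stays safe finds a suitable resolution without knowledge of $M(Z)$, as in local-entropy estimation [6]. Splitting is affordable because projecting a symmetric convex set preserves its local packing bounds up to constants. Each group therefore contributes risk $O(M(Z))$.

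***Theoretical Guarantees.***

**Theorem 1.** *NetTL is $O(a)$-optimal and runs in time $2^{O(m/a)}$ times a polynomial in the input length.*

Thus, for all $A$ above an absolute constant, there is an $A$-optimal learner with exponential factor $2^{O(m/A)}$. Our main theorem shows that only the power of $A$ can be improved.

**Theorem 2.** *Assume randomized Gap-ETH. There is $c>0$ such that, for every fixed $A\ge1$, no $A$-optimal learner runs in time*
$$2^{cm/A^6}\,\mathrm{poly}(m,n).$$
*This remains true if the learner is also given an integer $k\le m$ and must have risk at most $A\,M(Z)$ only when $\theta$ is the average of $k$ sources. The hard pools have $m=O(\log n)$, with a constant depending on $A$ and on the polynomial.*

The second assertion covers the $k$-Source Selection setting of [1]. The class $\{Z\beta:\|\beta\|_0\le k,\ \|\beta\|^2\le1/k\}$ contains all averages of $k$ sources, and its minimax risk is at most $M(Z)$. Hence the lower bound also holds with that class as the benchmark.

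The hard sources are linear functions evaluated on independent Gaussian examples, so the result carries over to generalization. Suppose the learner is given linear sources explicitly. It sees $m$ independent standard Gaussian examples, labeled by a target in the absolute convex hull of the sources plus standard Gaussian noise.

**Corollary 1.** *Assume randomized Gap-ETH. There is $c>0$ such that, for every fixed $A\ge1$, no learner that outputs a linear predictor in time $2^{cm/A^6}\mathrm{poly}(m,n)$ is within a factor $A$ of the minimax out-of-sample excess squared error on every such pool. This holds even in dimension $O(m)$.*

Here the output may put arbitrary weights on both the raw features and the sources, as in [1].

## 5 Hard Pools

Throughout, $N\to\infty$ while the other parameters stay fixed.

### 5.1 Isolating a Solution

A formula with many approximate solutions would give a pool with large minimax risk. We first add sparse parity checks so that all approximate solutions lie near one assignment. Let $\deg(v)$ count the clauses and checks that contain the variable $v$.

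**Lemma 1.** *For every $\gamma\in(0,1/10)$ there are constants $\ell\ge3$ and $D,\zeta>0$, and a randomized polynomial-time procedure, as follows. It outputs a threshold $t\le\varepsilon_0-\zeta$ and between $\gamma N/2$ and $3N$ parity checks, each on at most $\ell$ variables. If the formula is satisfiable, then with probability at least $2^{-\gamma N}$:*

1. *$\sum_v\deg(v)^2\le DN$;*
2. *some assignment $\sigma$ with $V(\sigma)\le t$ satisfies all checks;*
3. *every $\rho$ with $V(\rho)\le t+\zeta$ violates at least $\min\{\zeta N,|\rho-\sigma|\}$ checks.*

Fix $\gamma=\min\{\gamma_0,1\}/12$. The analysis in this section is conditioned on the event of Lemma 1, but the construction never uses $\sigma$.

Let $\delta>0$ be sufficiently small in terms of $\gamma,\ell,D,\zeta$, and put
$$S=\gamma N,\quad R=3\ell\delta^{-3/2}N,\quad J=\Big\lceil\frac{R}{\delta^2S}\Big\rceil,\quad\Lambda=\frac SJ,\quad m=\Big\lceil\frac{JR}{\delta}\Big\rceil,$$
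$$L=\lfloor2/\delta\rfloor,\qquad\delta'=\delta/100,\qquad\xi=\delta^8.$$
Then $J=\Theta(\delta^{-7/2})$ and $m=\Theta(\delta^{-6}N)$. The target will have squared norm $\Theta(S)$, divided among $J$ levels, and the minimax risk will be $O(\delta S)$.

### 5.2 Blocks and Features

For an integer $b$, draw $T=\lceil\delta^{-3/2}N/b\rceil$ independent *blocks*. A block has $2b$ *slots*, filled with $b$ independent uniform clauses and $b$ independent uniform checks. It involves at most $r=2\ell b$ variables, and $rT\le R$.

A *feature* is a block together with an assignment to its variables that violates no check slot and at most $(t+\zeta/4)b$ clause slots. Two features *conflict* if they give different values to some variable. A feature is *far* if more than $\xi b$ of its slots contain a variable on which it differs from $\sigma$. Otherwise it is *near*.

**Lemma 2.** *For every $d$ and every sufficiently large fixed $b$, the following hold with probability $1-o(1)$.*

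*(a) The assignment $\sigma$ restricts to a feature on at least $T/2$ blocks.*

*(b) If $\rho$ restricts to a feature on at least $\delta'T$ blocks, then $V(\rho)\le\varepsilon_0$.*

*(c) A set of far features in which each conflicts with at most $d$ others occupies fewer than $\delta'T$ blocks.*

For $\tau\in(0,1)$, a *window* is a list of $w=\lceil\tau T\rceil$ independent uniform choices among the $T$ blocks. We subject windows to two kinds of *tests*.

- A set $\mathcal B$ of blocks is a test. A window fails it if more than $(|\mathcal B|/T+1/J)w$ of its entries lie in $\mathcal B$.
- A set $H$ of far features, with at most $L$ on each block, is a test. A window fails it if some single assignment restricts to a member of $H$ on more than $\delta w$ of its entries.

**Lemma 3.** *For every $\tau$ there is $d$ such that, for every fixed $b$, there is a constant $Q\ge1$ with the following property. Suppose Lemma 2(c) holds for $d$, and draw at most $e^{w/J^2}$ independent windows. With probability $1-o(1)$, every test is failed by at most $Q$ of them.*

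### 5.3 The Tree of Sources

We use $J$ independent systems of blocks and index their parameters by $j$. Fix any $\nu>0$ and set $\vartheta_J=1$. Choose constants in the following order, for $j=J,J-1,\dots,1$.

1. Choose $\tau_j$ so that $2\tau_jR\le\min\{\nu N,\ \vartheta_j\delta\Lambda\}$. If $j<J$, also require $\tau_j\le\tau_{j+1}/2$ and $2\tau_jR\le w_{j+1}/J^2$.
2. Take $d_j$ from Lemma 3. Choose $b_j$ so large that Lemma 2 applies and $LT_j\le\delta\Lambda$.
3. Take $Q_j$ from Lemma 3, and put $\vartheta_{j-1}=\min\{\vartheta_j,1/(JQ_j)\}$.

Each inequality involving $N$ compares quantities linear in $N$, so these choices do not depend on $N$.

Now grow a forest from $N$ roots at level $0$. Give each node at level $j-1$ an independent window of level-$j$ blocks. Its children are all assignments to the variables of that window. The number $n_j$ of nodes at level $j\ge1$ is at most $N2^{\sum_{i\le j}r_iw_i}$, so
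$$\ln n_j\le2\tau_jR.\tag{1}$$
By step 1, Lemma 3 applies at every level.

Introduce one coordinate for each feature at each level. A level-$j$ node $v$ defines a vector $u_v$: for each entry of its parent's window on which $v$ restricts to a feature, add $1/w_j$ to that coordinate. Thus $u_v\ge0$ and $\|u_v\|_1\le1$. A leaf with path $v_0,\dots,v_J$ defines the column
$$\sum_{j=1}^J\sqrt{\Lambda T_j}\;u_{v_j}.$$
Let $Z_0$ consist of these columns, padded with copies so that $n=\lfloor e^{\nu N}\rfloor$. The hard pool is
$$Z=\Gamma Z_0,$$
where $\Gamma$ has $m$ rows and independent $\mathcal N(0,1/m)$ entries.

From each root, follow the children given by $\sigma$. Let $\theta_0$ be the average of the resulting $N$ columns of $Z_0$. The hard target is $\theta=\Gamma\theta_0$, an average of $k=N$ sources.

### 5.4 Properties of the Pool

**Proposition 1.** *There is an absolute constant $C_1$ such that the following hold with probability $1-o(1)$.*

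*(a) $M(Z)\le C_1\delta S$.*

*(b) $\|\theta\|^2\le3S$.*

*(c) Given any $\hat\theta$ with $\|\hat\theta-\theta\|^2\le S/1000$, one can find $\rho$ with $V(\rho)\le\varepsilon_0$ in time $2^{\gamma N}\mathrm{poly}(N)$.*

Part (a) is the reason for the tree. Consider how a combination of sources spreads its weight down the forest. Nodes of large weight are few and can be listed. Below nodes of small weight, the weight is spread over so many windows that little of it can accumulate on far features. Between these two regimes each path has at most one node, so the uncontrolled part carries the weight of only one level. The target, in contrast, receives a contribution from all $J$ levels.

## 6 Conclusions

Under randomized Gap-ETH, approaching the minimax risk of an arbitrary pool within a fixed factor takes time exponential in the number of examples. This holds for Gaussian noise and squared loss, even though empirical risk minimization is easy and the output is unrestricted. Allowing a factor $A$ divides the exponent by a quantity between orders $A$ and $A^6$.

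We have not determined the exact power of $A$. The lower bound also leaves open the cases of binary labels and of learners that may preprocess the pool at no cost.

## A Proofs

### A.1 The Upper Bound

Write $K=K(Z)$, $\bar M=\max\{M(Z),1\}$ and $\epsilon=8\sqrt{\bar M}$. The next lemma uses Ruzsa's covering argument; compare [27, Lemma 10].

**Lemma 4.** *Let $P$ be an orthogonal projection and let $u\ge r\ge12\epsilon$. An $r$-separated subset of $PK$ has at most $\exp(O(\bar M\ln(2u/r)))$ points within distance $u$ of any one of its points.*

*Proof.* Consider a subset of $K$ with diameter at most $16\epsilon$ and pairwise distances above $\epsilon/2$. Round an estimator of risk at most $2\bar M$ to the nearest point of the subset. By Markov's inequality, this identifies the true point with probability at least $1/2$. The Kullback–Leibler divergences are at most $(16\epsilon)^2/2$, so by Fano's inequality the subset has $e^{O(\bar M)}$ points.

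Let $G\subseteq K$ be compact, convex and symmetric. Let $W$ be a largest subset of $G/8$ with pairwise distances above $\epsilon$. Suppose $F\subseteq G$ has no two distinct elements whose difference lies in $G/4+\epsilon\mathbb B$. Then $F+W\subseteq2G$ has $|F||W|$ points, with pairwise distances above $\epsilon$. The set $2G$ is covered by $|W|$ balls of radius $16\epsilon$. Scaling by $1/2$ and applying the first paragraph in each ball gives $|F|\le e^{O(\bar M)}$. For a maximal $F$,
$$G\subseteq F+G/4+\epsilon\mathbb B .$$
Iterating $i$ times covers $G$ by $e^{O(i\bar M)}$ translates of $4^{-i}G+\frac43\epsilon\mathbb B$.

Take $G=\{x\in K:\|Px\|\le u\}$ and $i=\lceil\log_4(8u/r)\rceil$. The points to be counted lie in a translate of $2PG$. This set is covered by $e^{O(i\bar M)}$ balls of radius $2\cdot4^{-i}u+\frac83\epsilon<r/2$, and each ball contains at most one of the points. ∎

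*Proof of Theorem 1.* The two-point lower bound gives $M(Z)=\Omega(\min\{1,\max_i\|z_i\|^2\})$. This settles the case in which NetTL returns $0$. In the other case $\bar M=O(M(Z))$. Fix a group.

*Invariants.* Projection onto $PK$ is nonexpansive, so each new point is within $3r$ of an old one. Hence all points stay within $12\sqrt{m'}$ of $x_0$. Moreover, each point of $PK\cap(x_0+4\sqrt{m'}\mathbb B)$ stays within $2r$ of $\mathcal X$. This holds initially. It persists because the grid has covering radius $r/4$, so the new set has covering radius at most $r/4+r/2$.

*Time.* Taking $u=24\sqrt{m'}$ in the definition of safety shows that $|\mathcal X|=2^{O(m')}$. Each point generates $2^{O(m')}$ grid points, and each projection is a convex quadratic program. There are $O(\log 2m')$ rounds.

*Risk.* By Lemma 4, the safety check succeeds at all scales above a constant multiple of $\sqrt{\bar M}$. The final scale therefore satisfies $1/2\le r=O(\sqrt{\bar M})$.

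Condition on $y'$, and suppose $\|Py'-P\theta\|\le4\sqrt{m'}$. Then $\|x_0-P\theta\|\le4\sqrt{m'}$, so some $x^*\in\mathcal X$ is within $2r$ of $P\theta$. A point at distance at least $u\ge8r$ from $x^*$ is preferred to $x^*$ only if a certain $\mathcal N(0,2)$ variable is at least $u/2-2r\ge u/4$. This has probability at most $e^{-u^2/64}$. At most $e^{u^2/250}$ points lie at distance in $[u,2u)$. Summing over dyadic $u$ gives conditional risk $O(r^2+1)$.

If instead $\|Py'-P\theta\|>4\sqrt{m'}$, the error is at most $4\|Py'-P\theta\|$. By the chi-squared tail bound, this event contributes $O(1)$ to the risk. Each group thus has risk $O(\bar M)$, and there are $a$ groups. ∎

### A.2 Isolation, Blocks and Windows

*Proof of Lemma 1.* Put $\eta=\gamma/6$. We use the following consequence of the lossless expanders of [25]. There is a constant $\kappa_1\in(0,1/2)$ such that one can efficiently construct a binary matrix $H_1$ with $N$ columns, at most $\eta N$ rows, bounded row and column weights, and
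$$|H_1u|\ge|u|\quad\text{whenever }|u|\le\kappa_1N.$$
Indeed, each small set $U$ of left vertices of such an expander has at least $|U|$ unique neighbors. Splitting right vertices of large degree preserves this property.

Let $I=\lceil1/\eta\rceil$ and $\Sigma_i=\{\rho:V(\rho)\le i\varepsilon_0/I\}$. Since $1\le|\Sigma_0|$ and $|\Sigma_I|\le2^N$, some $i<I$ satisfies $|\Sigma_{i+1}|\le2^{\eta N}|\Sigma_i|$. The procedure guesses this $i$, together with
$$q=\lceil\log_2|\Sigma_i|+4\eta N\rceil\in[4\eta N,2N].$$
It sets $t=i\varepsilon_0/I$. It draws a matrix $H_2$ with $q$ independent rows, each the sum modulo $2$ of $\ell$ independent uniform unit vectors. The checks are the rows of $H_1$ and $H_2$, with uniformly random right-hand sides.

Choose $\ell\ge3$ odd, at least the row weight of $H_1$, and so large that $(1+(1-2\kappa_1)^\ell)/2\le2^{-1+\eta/2}$. If $|u|>\kappa_1N$, each coordinate of $H_2u$ vanishes with at most this probability. For a sufficiently small $\zeta\le\min\{\eta,\varepsilon_0/I\}$,
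$$\Pr\big(|H_2u|\le\zeta N\big)\le\binom q{\lfloor\zeta N\rfloor}2^{(-1+\eta/2)(q-\zeta N)}\le2^{-q+2\eta N}.$$

Call $\sigma\in\Sigma_i$ *isolated* if $|H_2(\rho-\sigma)|>\zeta N$ for all $\rho\in\Sigma_{i+1}$ with $|\rho-\sigma|>\kappa_1N$. By a union bound, each $\sigma$ is isolated with probability at least $1-2^{-\eta N}$. Also $\mathbb E\sum_v\deg(v)^2=O(N)$. By Markov's inequality, for a suitable $D$, with probability at least $1/2$ property 1 holds and at least half of $\Sigma_i$ is isolated.

If the right-hand sides equal $(H_1\sigma,H_2\sigma)$ for an isolated $\sigma$, then properties 2 and 3 hold. By property 3, distinct isolated assignments give distinct right-hand sides. The success probability is therefore at least
$$\frac1{2NI}\cdot\frac12\cdot\frac{|\Sigma_i|}2\,2^{-q-\eta N}\ge\frac{2^{-5\eta N}}{16NI}\ge2^{-\gamma N}.\qquad∎$$

*Proof of Lemma 2.* By Hoeffding's inequality, $\sigma$ restricts to a feature on each block with probability at least $1-e^{-\zeta^2b/8}\ge3/4$. The blocks are independent, so (a) follows.

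Put $\kappa=\delta^{20}$, which is at most $\min\{\zeta,\xi\}$. For each assignment $\rho$ we define when a block is *fooled* by $\rho$, according to three cases.

1. Suppose $V(\rho)>t+\zeta$. The block is fooled if $\rho$ violates at most $(t+\zeta/2)b$ clause slots. This has probability at most $e^{-\zeta^2b/2}$. There are at most $2^N$ such $\rho$.
2. Suppose $V(\rho)\le t+\zeta$ and $|\rho-\sigma|=xN$ with $x>\kappa$. The block is fooled if $\rho$ violates at most $\kappa b/6$ check slots. By Lemma 1, the expected number violated is at least $\min\{\zeta,x\}b/3$. Chernoff's bound gives probability at most $e^{-\zeta xb/24}$. For each $x$ there are at most $(e/\kappa)^{xN}$ such $\rho$.
3. Suppose $V(\rho)\le t+\zeta$ and $|\rho-\sigma|\le\kappa N$. The block is fooled if at least $\xi b/2$ slots contain a variable on which $\rho$ and $\sigma$ differ. By Cauchy–Schwarz, at most $N\sqrt{\kappa D}$ clauses and checks contain such a variable. The expected number of such slots is thus $O(\sqrt\kappa\,b)\le\xi b/12$. Chernoff's bound gives probability at most $2^{-\xi b/2}$. There are at most $(e/\kappa)^{\kappa N}$ such $\rho$.

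If each block is fooled with probability at most $e^{-\alpha b}$, then at least $\delta'T$ blocks are fooled with probability at most
$$2^T\exp(-\alpha\delta^{-1/2}N/100).$$
For small $\delta$, the union bound over the assignments in case 1, in case 3, or in case 2 for one value of $x$, is at most $2^Te^{-\kappa N}$. Take $b$ so large that $T\le\kappa N/2$. Then, with probability $1-o(1)$, every assignment fools fewer than $\delta'T$ blocks. Case 1 now gives (b), because $t+\zeta\le\varepsilon_0$.

For (c) we first bound overlaps. Every degree is at most $\sqrt{DN}$. Given a block $B'$, each slot of another block $B$ therefore shares a variable with $B'$ with probability $O(N^{-1/2})$, independently. Five or more slots do so with probability $O(N^{-5/2})$. There are $O(N^2)$ pairs, so with probability $1-o(1)$ at most four slots of any block meet any one other block.

Take a set as in (c), and keep one feature from each occupied block. Define $\rho$ by copying each variable from some kept feature that contains it, and arbitrarily elsewhere. A kept feature can differ from $\rho$ only on variables shared with a conflicting kept feature. These variables lie in at most $4d$ of its slots. Take $b\ge24d/\kappa$. On each occupied block, $\rho$ then has the following properties:

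- it violates at most $(t+\zeta/2)b$ clause slots;
- it violates at most $\kappa b/6$ check slots;
- it differs from $\sigma$ in at least $\xi b/2$ slots.

So $\rho$ fools every occupied block, whichever case applies. This proves (c). ∎

*Proof of Lemma 3.* By Hoeffding's inequality, a test $\mathcal B$ is failed with probability at most $e^{-2w/J^2}$. We prove the same bound for a test $H$.

Let $U\subseteq H$ be free of conflicts. Start from $\mathcal C=H$ and $F=\varnothing$. While some member of $\mathcal C$ conflicts with more than $d$ members of $\mathcal C$, take the first such member $\varphi$ in a fixed order and remove it from $\mathcal C$. If $\varphi\in U$, also add it to $F$ and remove everything that conflicts with it. At the end,
$$|F|\le f:=\lfloor LT/d\rfloor,\qquad F\subseteq U\subseteq F\cup\mathcal C .$$
Running this procedure with $F$ in place of $U$ gives the same result, so $\mathcal C=\mathcal C(F)$ depends only on $F$. For any $F$, Lemma 2(c) shows that $\mathcal C(F)$ occupies fewer than $\delta'T$ blocks.

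Since $f/w\le L/(\tau d)$, we can choose $d$, depending only on $\tau$ and $\delta$, so that
$$f\le\delta'T,\qquad f\le\delta w/2,\qquad\sum_{i\le f}\binom wiL^i\le e^{\delta w/2}.$$

Suppose a window fails $H$, and let $U$ be the members of $H$ that the offending assignment gives on its entries. The set $F$ is specified by at most $f$ positions of the window and one of at most $L$ features at each. At least $\delta w/2$ of the other positions hold blocks occupied by $F\cup\mathcal C(F)$, and there are at most $2\delta'T$ such blocks. Fix the specification and condition on the blocks at its positions. The other positions remain independent and uniform, so this event has probability at most $(4e\delta'/\delta)^{\delta w/2}\le e^{-\delta w}$. Summing over specifications bounds the failure probability by $e^{-\delta w/2}\le e^{-2w/J^2}$.

There are at most $2^T+(2^r+1)^{LT}=e^{O(N)}$ tests. A given test is failed by $Q$ or more of the windows with probability at most $e^{-Qw/J^2}$. As $w=\Theta(N)$, a large constant $Q$ suffices. ∎

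### A.3 The Risk of the Hard Pools

Assume the conclusions of Lemmas 2 and 3 at all levels. In bounds of the form $O(\delta S)$, $O(\delta\Lambda)$ and $O(\sqrt{\delta S})$, the implied constants are absolute.

**Lemma 5.** *There is a family of $e^{O(\delta S)}$ sets of coordinates, each of size $O(\delta S)$, with the following property. Every $x\in K(Z_0)$ has squared norm at most $20\delta S$ outside some set $E$ of the family.*

*Proof.* Write $x=Z_0\beta$ with $\beta$ indexed by leaves and $\|\beta\|_1\le1$. Let $\mu(v)$ be the sum of $|\beta|$ over the leaves below $v$. The level-$j$ part of $x$ is bounded in absolute value, coordinate by coordinate, by
$$\sqrt{\Lambda T_j}\sum_{v\text{ at level }j}\mu(v)u_v .$$
Call a level-$j$ node *big* if $\mu(v)\ge\vartheta_j$. The thresholds are nondecreasing in $j$, so ancestors of big nodes are big. A non-root node that is not big is *middle* if its parent is big, and *light* otherwise. Each path has at most one middle node, so the middle nodes of all levels have total mass at most $1$. We build $E$ in three steps.

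*Step 1: big nodes.* Put the support of $u_v$ into $E$ for each big non-root node $v$. Level $j$ has at most $1/\vartheta_j$ big nodes. By (1) and the choice of $\tau_j$, there are $e^{O(\delta\Lambda)}$ possibilities for them. They contribute at most $w_j/\vartheta_j\le\delta\Lambda$ coordinates.

*Step 2: light nodes.* Fix a level $j$ and drop its index from $T$ and $b$. Let $p=\sum_{v\text{ light}}\mu(v)u_v$. Each parent of a light node has mass below $\vartheta_{j-1}$. Hence, for any test, the light nodes whose parent's window fails it have total mass at most $Q_j\vartheta_{j-1}\le1/J$.

Let $\mathcal B$ be the set of blocks on which $p$ has total weight above $2/T$. Using $\mathcal B$ as a test gives
$$p(\mathcal B)\le|\mathcal B|/T+2/J\le p(\mathcal B)/2+2/J,$$
so $p(\mathcal B)\le4/J$. We defer this part of $p$ to Step 3.

On every other block, at most $L$ features have weight at least $\delta/T$. Put the near ones into $E$, which adds at most $LT\le\delta\Lambda$ coordinates. The far ones form a test $H$, so $p(H)\le\delta+1/J\le2\delta$. The coordinates of $p$ outside $\mathcal B$ and $E$ therefore have sum of squares at most
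$$\frac\delta T+\frac2T\cdot2\delta=\frac{5\delta}T .$$
After scaling by $\sqrt{\Lambda T}$, their squared norm is at most $5\delta\Lambda$.

A block has at most $(2e/\xi)^{\xi b}2^{\ell\xi b}$ near features. The logarithm of the number of choices in this step is thus at most
$$LT+LTb\,\xi\big(\ell+\ln(2e/\xi)\big)\le2\delta\Lambda .$$
The inequality holds for small $\delta$: the second term has order $\delta^{11/2}\ln(1/\delta)N$, whereas $\delta\Lambda$ has order $\delta^{9/2}N$.

*Step 3: the remainder.* Let $q_j$ be the sum of $\mu(v)u_v$ over the middle nodes at level $j$, plus the part deferred from Step 2. Then $\sum_j\|q_j\|_1\le5$. Put into $E$ the coordinates where $q_j\ge\delta J/T_j$. After scaling, the other coordinates have squared norm at most
$$\sum_j\Lambda T_j\cdot\frac{\delta J}{T_j}\|q_j\|_1\le5\delta S .$$
The number $h_j$ of selected coordinates at level $j$ is at most $\|q_j\|_1T_j/(\delta J)\le T_j$. They are specified by a multiset of at most $T_j$ blocks, for which there are at most $4^{T_j}$ choices, and by $r_jh_j$ further bits. By the choice of $J$,
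$$\sum_jr_jh_j\le\frac{5R}{\delta J}\le5\delta S .$$

Summing over steps and levels gives $|E|=O(\delta S)$ and $e^{O(\delta S)}$ possibilities for $E$. The squared norm outside $E$ is at most $2(5\delta S+5\delta S)$. ∎

*Proof of Proposition 1.* We bound the target and the effect of $\Gamma$, and then prove the three claims.

*The target.* Given the earlier levels, the $N$ windows on the paths of $\sigma$ are independent. The number of occurrences of a level-$j$ block in them is binomial with mean $Nw_j/T_j=\Omega(N)$. With probability $1-o(1)$, all these counts are within a factor $2$ of their means. Put $\alpha_j=\sqrt{\Lambda/T_j}$. At level $j$, the vector $\theta_0$ then has entries in $[\alpha_j/2,2\alpha_j]$ on the features given by $\sigma$, and is zero elsewhere. Its level-$j$ part has $\ell_1$ norm at most $\sqrt{\Lambda T_j}$, so $\|\theta_0\|^2\le2S$.

*The projection.* Write $x_j$ for the level-$j$ part of $x$, and let
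$$\mathcal T=\{x:\ \|x\|\le2\sqrt S,\ \ \|x_j\|_1\le\sqrt{\Lambda T_j}\ \text{ for all }j\}.$$
This set contains $\theta_0$ and all the residuals in Lemma 5.

To bound its Gaussian width $\omega(\mathcal T)=\mathbb E\sup_{x\in\mathcal T}\langle g,x\rangle$, truncate the level-$j$ coordinates of $g$ at $\sqrt{2r_j}$. There are at most $T_j2^{r_j}$ of them, and each excess has second moment at most $e^{-r_j}$. Therefore
$$\omega(\mathcal T)\le\sum_j\sqrt{2r_j\Lambda T_j}+2\sqrt S\Big(\sum_jT_j\Big)^{1/2}=O(\sqrt{JRS}).$$

The matrix deviation inequality [26] states that, for a bounded symmetric set $U$, with probability at least $1-2e^{-u^2}$,
$$\sup_{x\in U}\big|\|\Gamma x\|-\|x\|\big|\le\frac{C}{\sqrt m}\Big(\omega(U)+u\sup_{x\in U}\|x\|\Big),$$
where $C$ is absolute. Take $U=2\mathcal T$ and $u=\sqrt{JR}$. With probability $1-e^{-\Omega(N)}$,
$$\sup_{x\in2\mathcal T}\big|\|\Gamma x\|-\|x\|\big|=O(\sqrt{\delta S}).\tag{2}$$
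For small $\delta$, this proves (b).

*Proof of (a).* By Lemma 5 and (2), each point $x\in K(Z)$ is within $O(\sqrt{\delta S})$ of a union of $e^{O(\delta S)}$ subspaces of dimension $O(\delta S)$. Let $x'$ and $\hat x$ be points of this union nearest to $x$ and to $x+g$, respectively. Expanding $\|x+g-\hat x\|^2\le\|x+g-x'\|^2$ gives
$$\|\hat x-x'\|\le2\|x-x'\|+2\max_{W,W'}\|\Pi_{W+W'}g\|,$$
where the maximum is over pairs of the subspaces and $\Pi$ denotes orthogonal projection. By the chi-squared tail bound and a union bound, the maximum has second moment $O(\delta S)$. Hence $\hat x$ has risk $O(\delta S)$.

*Proof of (c).* By convex programming, find $\hat x\in\mathcal T$ minimizing $\|\Gamma\hat x-\hat\theta\|$ up to additive error $1$. Since $\hat x-\theta_0\in2\mathcal T$, (2) gives
$$\|\hat x-\theta_0\|\le2\sqrt{S/1000}+1+O(\sqrt{\delta S})\le\sqrt{S/32}.\tag{3}$$
So at some level $j$ the squared error is at most $\Lambda/32$.

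On each block of that level that has features, select one with the largest coordinate in $\hat x$. If $\sigma$ gives a feature on the block and a different one is selected, the block contributes at least $\alpha_j^2/8$ to the squared error. This happens on at most $T_j/4$ blocks. By Lemma 2(a), the feature of $\sigma$ is selected on at least $T_j/4$ blocks.

Now try every level and every subset of its blocks. Whenever the selected features on the subset have no conflict, extend them arbitrarily to an assignment $\rho$ and compute $V(\rho)$. By Lemma 2(b), one of these assignments has $V(\rho)\le\varepsilon_0$. There are $\sum_j2^{T_j}\le2^{\gamma N}$ subsets. ∎

### A.4 The Lower Bound

*Proof of Theorem 2.* Set $\delta=\delta_0/A$, where $\delta_0\le1/(2000C_1)$ is small enough for Section 5. Then $m\le C_2A^6N$, with $C_2$ depending only on the constants of Gap-ETH. Put $c=\gamma/C_2$.

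Suppose a learner as in the theorem exists. Choose $\nu$ so small that both the construction of the pool and the polynomial factor in the learner's running time cost at most $2^{\gamma N}$. This choice does not affect $m$. The learner then runs in time at most $2^{2\gamma N}$, and we stop it if it exceeds this bound. Note that $m=O(\log n)$ and $k=N\le m$.

One *trial* on a given formula consists of four steps.

1. Run the procedure of Lemma 1 and construct $Z$.
2. Draw $y\sim\mathcal N(0,I_m)$.
3. Run the learner on $Z$, $y$ and $k=N$.
4. Apply the procedure of Proposition 1(c) to its output, and accept if it finds $\rho$ with $V(\rho)\le\varepsilon_0$.

A trial takes time $2^{2\gamma N}\mathrm{poly}(N)$. It never accepts a formula with $V(\rho)>\varepsilon_0$ for all $\rho$.

Suppose the formula is satisfiable. With probability at least $2^{-\gamma N}/2$, step 1 gives a pool satisfying Proposition 1. Fix such a pool, and let $\mathcal E$ be the event that $\|\hat\theta-\theta\|^2\le S/1000$. Let $\mathbb P_\theta$ and $\mathbb P_0$ be the joint laws of the labels and the learner's random bits when the labels have mean $\theta$ and $0$, respectively.

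The target $\theta$ is an average of $k$ sources, so the learner's risk under $\mathbb P_\theta$ is at most $AC_1\delta S\le S/2000$. By Markov's inequality, $\mathbb P_\theta(\mathcal E)\ge1/2$. By Cauchy–Schwarz,
$$\frac14\le\mathbb P_\theta(\mathcal E)^2\le\mathbb P_0(\mathcal E)\;\mathbb E_0\Big(\frac{d\mathbb P_\theta}{d\mathbb P_0}\Big)^2=\mathbb P_0(\mathcal E)\,e^{\|\theta\|^2}\le\mathbb P_0(\mathcal E)\,e^{3\gamma N}.\tag{4}$$
On $\mathcal E$ the trial accepts. So for large $N$, a trial accepts with probability at least $2^{-7\gamma N}$.

Repeating the trial $\lceil 2\cdot2^{7\gamma N}\rceil$ times decides the gap problem with bounded error in time $2^{9\gamma N}\mathrm{poly}(N)=O(2^{\gamma_0N})$. This contradicts randomized Gap-ETH. ∎

*Proof of Corollary 1.* Let the sources be the functions $X\mapsto\langle z,X\rangle/\sqrt m$, for the columns $z$ of $Z_0$. The dimension is at most $\sum_jT_j2^{r_j}=O(m)$. Let the examples be the rows of $\sqrt m\,\Gamma$. The matrix of source predictions is then $Z$. If the target corresponds to $x\in K(Z_0)$, the linear predictor corresponding to $\hat x$ has excess risk $\|\hat x-x\|^2/m$.

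We first show that the minimax excess risk is $O(\delta S/m)$. Let $\hat x$ be a point of $K(Z_0)$ whose image under $\Gamma$ is nearest to the estimator of Proposition 1(a), and put $v=\hat x-x$. Given (2), we have $\mathbb E\|\Gamma v\|^2=O(\delta S)$. If $\|v\|\le4\sqrt S$, then $v\in2\mathcal T$, and (2) gives $\|v\|\le\|\Gamma v\|+O(\sqrt{\delta S})$. Otherwise, applying (2) to $4\sqrt S\,v/\|v\|$ gives $\|v\|\le2\|\Gamma v\|$. The failure of (2) contributes $o(1)$, since $K(Z_0)$ has diameter $O(N)$. Thus $\mathbb E\|v\|^2=O(\delta S)$.

Take $\delta=\delta_0/A$ with $\delta_0$ sufficiently small, and consider a learner as in the corollary with target $\theta_0$. By Markov's inequality, with probability at least $1/2$ both (2) holds and its output satisfies $\|\hat x-\theta_0\|^2\le S/32$. Apply the argument of (4) jointly over $\Gamma$ and the labels, restricting the likelihood ratio to the event (2). With pure-noise labels, the same event has probability at least $e^{-3\gamma N}/4$. The decoding that follows (3) applies directly to $\hat x$, and the rest of the proof of Theorem 2 is unchanged. ∎
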